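# A Backlog Trichotomy for Scanning and Scheduling Adversarial Workload in Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud can scan a job and discard it if it is malicious, but scans occupy the same machines as useful work. Abdulazeez, Garncarek, Kowalski and Wong balanced these costs for stochastic traffic with known rates, and left adversarial traffic open. We determine, up to one logarithmic factor, the smallest expected backlog that can be guaranteed against an adaptive adversary.

Jobs carry visible tags, and $H$ is an arbitrary class of rules that decide from the tag whether to scan. The adversary injects a bounded number of jobs per slot. In each time interval, the best rules in hindsight must leave slack $\varepsilon$, up to a burst $b$. Fix a cloud that can be overloaded and has a job type longer than a scan. For small $\varepsilon$ and $b\ge1/\varepsilon$, the optimal backlog is
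$$\widetilde\Theta\big(b+D_{\lceil1/\varepsilon\rceil}(H)/\varepsilon\big),$$
where $D_r(H)$ is the number of tags that $H$ can shatter in $r$ adaptive rounds.

At $b=1/\varepsilon$ this leaves three possibilities: $\widetilde\Theta(1/\varepsilon)$ if $H$ has finite Littlestone dimension, $\widetilde\Theta(1/\varepsilon^2)$ if only its VC dimension is finite, and instability otherwise. The algorithm is non-preemptive and knows neither $\varepsilon$ nor $b$, but it is not computationally efficient in general. In the middle case, every algorithm that selects jobs for scanning upon arrival is unstable. So is uniformly random routing to two or more identical servers.

## 1 Introduction

An infrastructure cloud serves a stream of requests for virtual machines (VMs). Some requests may come from attackers who only want to occupy resources. A scan can expose such a request, but the scan needs a VM too.

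Abdulazeez, Garncarek, Kowalski and Wong [1] made this trade-off precise. They described the capacity region for i.i.d. genuine and malicious arrivals. Their algorithm, RobustMaxWork, uses the arrival rates to select jobs for scanning as they arrive. They concluded by raising adversarial arrivals, unknown rates, non-preemptive service and the analysis of decentralized routing.

A real attacker can watch the defence and change its traffic. A real defender, in turn, sees more than the size of a job: it may see a source address, an anomaly score or a feature vector. We call this information the *tag* of the job, and let the defender choose a class $H$ of filtering rules. Suppose that some rule in $H$ would have kept the load below capacity. Can the cloud stay stable without knowing that rule, and how long must its queues be?

The answer rests on the fact that a queue also provides lookahead, since the tags of all waiting jobs are visible. At slack $\varepsilon$, learning one bit of the right rule costs about $1/\varepsilon$ extra work. The slack needs about $m/\varepsilon$ slots to clear a backlog of $m$ jobs, and in that time the queue turns over about $1/\varepsilon$ times. So what matters is how many bits the adversary can make the scheduler learn in $1/\varepsilon$ adaptive rounds. We show that this count gives the right answer for every class $H$.

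Section 2 gives the model. Sections 3 and 4 present and analyze the algorithm, and Section 5 proves the lower bounds. Section 6 treats decentralization, and Section 7 concludes.

### 1.1 Related Work

The model of [1] extends that of Maguluri, Srikant and Ying [17], and RobustMaxWork extends MaxWeight [20]. Our restriction on the adversary follows adversarial queueing theory [6], with exponentially bounded bursts [21]. Scheduling with tests has also been studied for a finite set of jobs and completion-time objectives [8].

Several works combine queueing and learning. Huang, Golubchik and Huang [13] stabilize a single server with obliviously changing rates, provided that a stabilizing policy varies slowly. Bae, Kang and Lee [3] learn service rates that depend on job features through a logistic model. Lykouris and Weng [16] learn which items to send to a congested review queue. These results do not characterize backlog for general classes of rules, and we know of no earlier such characterization for adversarial traffic.

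Seeing a label only after one of two actions is called apple tasting [11]. Its agnostic regret is governed by the Littlestone dimension [15, 18]. If all instances are announced in advance, finite VC dimension suffices for online learning [10, 14]. In a queue, the amount of lookahead is itself the quantity being minimized.

Our dimension $D_r$ is related to the op-ranks of Guingona and Hill [9], for which Chase and Freitag [7] proved a Sauer–Shelah lemma. Op-ranks fix the size of the shattered tuples, whereas $D_r$ fixes the number of rounds.

We borrow three techniques. Covering a class by experts, and proving lower bounds with repeated, randomly labelled instances, come from Ben-David, Pál and Shalev-Shwartz [4]. Our learner combines Exp4.P [5] with fixed share [12]. The sampling step in Section 6 is an adversarial law of large numbers in the sense of [2].

### 1.2 Our Contributions

Throughout, the cloud and the bound on arrivals per slot are fixed, and constants depend only on them. Lower bounds need small $\varepsilon$, a job type of length at least 2, and an arrival bound that permits overload. Let $b\ge1/\varepsilon$ and $\Phi=b+D_{\lceil1/\varepsilon\rceil}(H)/\varepsilon$.

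- For every $H$ of finite VC dimension, we give a non-preemptive algorithm with expected backlog $O(\Phi\log\Phi)$ at all times. It knows neither the rates, nor $\varepsilon$, nor $b$ (Theorem 1).
- We prove that every algorithm needs backlog $\Omega(\Phi)$, even with preemption and knowledge of $\varepsilon$ and $b$ (Theorem 2). The trichotomy follows (Corollary 1).
- We prove that deciding upon arrival, as RobustMaxWork does, is unstable whenever the Littlestone dimension is infinite. This includes thresholds on a single rational score (Theorem 2).
- For two or more identical servers, we prove that uniformly random routing can be made stable against all bounded adversaries exactly when the Littlestone dimension is finite (Theorem 3).

## 2 Model

**Servers.** Time is slotted and there are $J$ job types. The set $\mathcal S\subset\mathbb Z_{\ge0}^J$ of feasible configurations is finite, is closed downwards and contains the unit vectors. Configuration $N$ provides $N_j$ VMs of type $j$. Put $K=\max_{N\in\mathcal S}\sum_jN_j$.

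**Jobs.** A type-$j$ job has integer length $L_j\ge1$, so each (type, length) pair of [1] is a type here. Put $L=\max_jL_j$, and assume $L_1\ge2$. Job $i$ has a visible tag $x_i$ from a countable set $X$, and a hidden flag $f_i\in\{0,1\}$. At most $A$ jobs arrive at the start of each slot, where $A\ge2K$ is an integer.

**Processing and scanning.** In each slot the scheduler picks a configuration. Each VM then idles, executes one unit of a job, or scans a job, and different VMs handle different jobs. Only a scan reveals the flag. A job found to have flag 1 may be discarded; every other job must be executed in full. A scanner that misses some malicious jobs is modelled by giving those jobs flag 0.

The *gain* from scanning a type-$j$ job is $g_i=L_jf_i-1$. Under scanning decision $a\in\{0,1\}$, its work is $L_j-ag_i\in[1,L+1]$.

**Scanning rules and load.** Fix a nonempty class $H\subseteq\{0,1\}^X$. For a set $B$ of type-$j$ jobs, let
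$$W(B,h)=\sum_{i\in B}\big(L_j-h(x_i)g_i\big),\qquad \mathrm{opt}(B)=\min_{h\in H}W(B,h).$$
The time needed to clear a work vector $y\ge0$ fractionally is
$$\|y\|=\min\Big\{\sum_N\tau_N:\ \tau\ge0,\ \sum_N\tau_NN=y\Big\}=\max_{v\in V}v\cdot y.\tag{1}$$
Here $V$ is the vertex set of $\{v\ge0:v\cdot N\le1\text{ for all }N\in\mathcal S\}$. The equality follows from LP duality and downward closure. Note that $v_j\le1$ and $\sum_jy_j\le K\|y\|$.

If $B_j(I)$ is the set of type-$j$ jobs arriving in the time interval $I$, define
$$\mathrm{Load}(I)=\big\|\big(\mathrm{opt}(B_1(I)),\dots,\mathrm{opt}(B_J(I))\big)\big\|.$$
Thus the rules are chosen in hindsight, separately for each type and interval.

**Adversary.** The adversary chooses arrivals, tags and flags. It sees the whole past, including the scheduler's past coin tosses. For $0<\varepsilon\le1/2$, it is *$(\varepsilon,b)$-bounded* if, for every interval $I$ and every $\xi\ge0$,
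$$\Pr\big[\mathrm{Load}(I)>(1-\varepsilon)|I|+b(1+\xi)\ \big|\ \text{history before }I\big]\le\exp(-\xi).\tag{2}$$
It is *strictly* $(\varepsilon,b)$-bounded if $\mathrm{Load}(I)\le(1-\varepsilon)|I|+b$ always holds.

This covers stochastic traffic. Suppose that under some rules the work vectors of the slots are i.i.d., each independent of the past, with mean of norm at most $1-2\varepsilon$. Hoeffding's inequality gives
$$\Pr[\mathrm{Load}(I)>(1-\varepsilon)|I|+y]\le|V|\exp\big(-8\varepsilon y/(A(L+1))^2\big),\tag{3}$$
so the traffic is $(\varepsilon,O(1/\varepsilon))$-bounded. The setting of [1], with bounded arrivals, is the i.i.d. case with one tag and both possible rules.

**Dimension.** A class $G$ *shatters* a tuple $x\in X^k$ if, for every $y\in\{0,1\}^k$, the subclass $G_{x,y}$ of rules labelling $x$ by $y$ is nonempty. For nonempty $G$, set $D_0(G)=0$ and
$$D_r(G)=\sup_{k\ge0,\ x\in X^k\text{ shattered by }G}\Big(k+\min_yD_{r-1}(G_{x,y})\Big).$$
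This is the value of an $r$-round game. In each round one player names a tuple shattered by the rules still consistent with the play, and the opponent labels it. The first player scores the total number of tags named.

Write $D_r=D_r(H)$. The VC dimension is $\mathrm{VC}=D_1$. The Littlestone dimension $\mathrm{Ldim}$ is the supremum of the scores that can be guaranteed by naming one tag per round.

**Stability.** Let $Q(t)$ be the number of jobs present at the end of slot $t$, with $Q(0)=0$. An algorithm is *stable* against an adversary if $\limsup_t\mathbb E\,Q(t)<\infty$. Its *backlog* is $\sup_t\mathbb E\,Q(t)$.

**Notation.** Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the cloud and $A$, and never on $H$. The notation $\widetilde\Theta(y)$ hides a factor $\log y$.

## 3 Main Algorithm — Centralized Version

Assume $\mathrm{VC}<\infty$. Algorithm **DeferScan** collects jobs into blocks and makes each scanning decision only when the job reaches a VM. Its learners therefore see tags in advance and receive feedback promptly.

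The difficulty is that the work in the queue now depends on future decisions and hidden flags, while the scheduler must know that work to choose a configuration. We resolve this by estimating each block from a sample. If the block turns out much cheaper than its estimate, we pad it with dummy jobs.

**Parameters.** Let
$$\gamma=\frac1J\min\{1-v\cdot N:\ v\in V,\ N\in\mathcal S,\ v\cdot N<1\}\in(0,1],$$
$$\theta=\gamma/10,\qquad \Gamma=\lceil6JK(L+2)/\gamma\rceil+J+A.$$
The algorithm has a current *level* $m\ge2$, which is a power of two. Let $R=R(m)$ be the largest integer with
$$R\,(D_R+1)\log_2m\le m.\tag{4}$$
Set $k=\lceil C_1m/R\rceil$ and $\eta=C_2/R$. The lowest level $m_0$ is the least one with $R(m_0)\ge R_0$. Here $C_1,C_2$, and then $R_0$, are sufficiently large constants. Every level used satisfies $m\ge R\ge R_0$.

**Frames.** A *frame* of level $m$ consists of $2\Gamma m$ *rounds* of $m$ slots each. Jobs present at its start are *old*, and later arrivals are *new*. The first frame has level $m_0$.

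If more than $\Gamma m$ new jobs are present at the end of a round, the frame is *aborted* and the next frame has level $2m$. After a frame that is not aborted, the next level is $\max(m/2,m_0)$.

**Blocks.** The new jobs of each type are cut, in arrival order, into *blocks* of $m$ jobs. The blocks are grouped into *epochs* of $R$ consecutive blocks. A block is *sealed* when its last job arrives, and all coins concerning it are tossed then.

**Scanning decisions.** An *expert* is a function that labels the jobs of a block with 0 or 1, given the tags in that block and in the earlier blocks of its epoch. We use the finite set $\mathcal E$ of experts from Lemma 2.

Each epoch has $K$ fresh copies of the following learner, and its jobs are dealt to them cyclically. Put $n=Rm$, $M=|\mathcal E|$ and $\bar g_i=g_i/L\in[-1,1]$.

> **Procedure Learner.** Start with the uniform distribution $p_1$ on $\mathcal E$. For the $i$-th job, with expert labels $e_i\in\{0,1\}$:
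>
> 1. Set $\pi_i=\sum_ep_i(e)e_i$ and $q_i=\max(\pi_i,\eta)$.
> 2. With probability $q_i$, scan the job and set $a_i=1$. Otherwise set $a_i=0$.
> 3. Set $y_i=(\eta a_i\bar g_i+\eta^2)/q_i$ and $F_i=\sum_ep_i(e)\exp(e_iy_i)$.
> 4. Set $p_{i+1}(e)=(1-1/n)\,p_i(e)\exp(e_iy_i)/F_i+1/(nM)$.

Let $W(B)$ be the work of block $B$ under these decisions. It is determined when $B$ is sealed, although the scheduler learns it only later.

**Probing and padding.** To *probe* a type-$j$ block $B$, scan $k$ of its jobs, sampled uniformly with replacement, and compute
$$\widehat{\mathrm{opt}}(B)=\min_{h\in H}\frac mk\sum_{i\in\text{sample}}\big(L_j-h(x_i)g_i\big),\qquad \varphi(B)=\big\lfloor\widehat{\mathrm{opt}}(B)-2\theta m\big\rfloor.$$
The sampled jobs stay in the block, and these scan results are used for nothing else.

The *padded work* of $B$ is $W^+(B)=\max(W(B),\varphi(B))\in[m,(L+1)m]$. The *list* of type $j$ contains its probed blocks in order. Each block is followed by $W^+(B)-W(B)$ dummy jobs of one slot each.

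> **One round of DeferScan.**
>
> 1. Execute one old job, if there is any, without scanning it.
> 2. Probe the blocks sealed in the previous round of this frame.
> 3. Let $\hat Z_j$ be the sum of $\varphi(B)$ over the unstarted blocks in list $j$. Find a basic optimal solution $\tau$ of (1) for $\hat Z$. Choose the configuration $N$ with the largest $\tau_N$.
> 4. Keep $N$ for the rest of the round. Each free VM takes the next job in its list, scans it if the learner says so, and executes it unless this scan finds flag 1. No job starts in the last $L+1$ slots.

The algorithm has the information it needs. At most $K$ jobs start in a slot, so each learner has its previous result before its next decision. The padding of a block is known at the end of the slot in which its last job starts. VMs that find no job during that slot wait one slot.

Every job started in a round finishes in that round. In particular, the algorithm is non-preemptive.

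## 4 Analysis

**Theorem 1.** *Let $\mathrm{VC}<\infty$, $0<\varepsilon\le1/2$, $b\ge1/\varepsilon$ and $\Phi=b+D_{\lceil1/\varepsilon\rceil}/\varepsilon$. Against every $(\varepsilon,b)$-bounded adversary, DeferScan has backlog $O(\Phi\log\Phi)$.*

The proof occupies this section. We use Sauer's lemma [19]: a subset of $\{0,1\}^m$ that shatters no $i+1$ coordinates has at most $(m+1)^i$ elements.

**Lemma 1.** *$D_r(G)$ is nondecreasing in $r$ and in $G$. Moreover $D_{r+r'}\le D_r+D_{r'}$, and for $r\ge1$,*
$$\max\{\mathrm{VC},\min(r,\mathrm{Ldim})\}\le D_r\le\min\{r\cdot\mathrm{VC},\mathrm{Ldim}\}.$$

*Proof.* Monotonicity is clear from the game. Induction on $r$ gives $D_{r+r'}(G)\le D_r(G)+D_{r'}(H)$ for $G\subseteq H$. The first player can use a single round, or one tag per round, which gives the lower bounds. Each tuple has at most $\mathrm{VC}$ tags, and its tags could be named one at a time, which gives the upper bounds. ∎

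**Lemma 2.** *Let $R,m\ge1$ and $D_R<\infty$. There is a set $\mathcal E$ of at most $((R+1)(m+1))^{D_R}$ experts with the following property. For every $h\in H$ and every sequence of at most $R$ blocks of $m$ tags, some expert labels all the tags as $h$ does.*

*Proof.* Suppose that $G\subseteq H$, that $r$ blocks remain, and that the next block is $x\in X^m$. Define the *drop* of a pattern $y$ realized by $G$ on $x$ to be
$$D_r(G)-D_{r-1}(G_{x,y})\ge0.$$

We claim that the patterns of drop at most $i$ shatter no $i+1$ coordinates. Suppose they shatter a subtuple $x'$ of that size. Then every labelling $y'$ of $x'$ extends to such a pattern $y$, so
$$D_{r-1}(G_{x',y'})\ge D_{r-1}(G_{x,y})\ge D_r(G)-i.$$
Naming $x'$ would score at least $D_r(G)+1$, a contradiction. By Sauer's lemma there are at most $(m+1)^i$ patterns of drop at most $i$.

Index an expert by nonnegative integers $i_1,\dots,i_R$ of sum at most $D_R$, and by integers $1\le c_s\le(m+1)^{i_s}$. The expert starts with $G=H$. On block $s$ it outputs the lexicographically $c_s$-th pattern of drop at most $i_s$, and restricts $G$ to that pattern. If there is no such pattern, it outputs zeros from then on.

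Along the patterns of any $h$, the drops telescope to at most $D_R$. Hence some expert follows $h$. There are at most $(R+1)^{D_R}$ choices of $(i_s)$, and each has at most $(m+1)^{D_R}$ choices of $(c_s)$. ∎

**Lemma 3.** *Run Learner for at most $n$ steps, with $n\ge2$ and $\eta\le1/2$. Suppose that $\bar g_i$ and the labels $e_i$ are fixed before the $i$-th coin is tossed. With probability at least $1-\delta$, every interval $T$ of steps and every expert $e$ satisfy*
$$\sum_{i\in T}(e_i-a_i)\bar g_i\le6\eta|T|+\frac4\eta\ln\frac{4n^2M}\delta.$$

*Proof.* Extend a shorter sequence with zero gains. All expectations are conditional on the past. Put $u_i=\eta a_i\bar g_i/q_i$. Then $|u_i|\le1$, $\mathbb Eu_i=\eta\bar g_i$ and $\mathbb Eu_i^2\le\eta^2/q_i$. Consequently $y_i=u_i+\eta^2/q_i\le3/2$, and
$$\mathbb Ey_i^2\le2\eta^2/q_i+2\eta^4/q_i^2\le3\eta^2/q_i.$$
We have $\exp(y)\le1+y+y^2$ for $y\le3/2$. Also $F_i=1+\pi_i(\exp(y_i)-1)$ and $0\le q_i-\pi_i\le\eta$. These give
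$$\begin{aligned}
\mathbb EF_i&\le\exp(\eta\pi_i\bar g_i+4\eta^2),\\
\mathbb E\exp(-e_iy_i)&\le\exp(-\eta e_i\bar g_i),\\
\mathbb E\exp(-\eta a_i\bar g_i)&\le\exp(-\eta\pi_i\bar g_i+2\eta^2).
\end{aligned}$$
Each inequality defines an exponential supermartingale. Put $\Lambda=\ln(4n^2M/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the following hold for all $T$ and $e$, with sums over $T$:
$$\begin{aligned}
\eta\sum e_i\bar g_i&\le\sum e_iy_i+\Lambda,\\
\sum\ln F_i&\le\eta\sum\pi_i\bar g_i+4\eta^2|T|+\Lambda,\\
\eta\sum\pi_i\bar g_i&\le\eta\sum a_i\bar g_i+2\eta^2|T|+\Lambda.
\end{aligned}$$
Expert $e$ has weight at least $1/(nM)$ before $T$ and at most 1 after it. Since $(1-1/n)^n\ge1/4$, the update rule gives
$$\sum e_iy_i\le\sum\ln F_i+\ln(4nM).$$
Chaining these four inequalities proves the lemma. ∎

The next lemma shows that padding makes each block predictable and costs almost nothing in total. Put $\zeta=6L\eta+\theta/(4R)=O(1/R)$. We take $R_0$ so large that $\eta\le1/2$, $\zeta\le\theta/2$, $\theta m\ge1$ and $m\ge2\Gamma AJK$.

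**Lemma 4.** *Condition on any history before a frame of level $m$. With probability at least $1-2m^{-8}$, the blocks sealed in the frame satisfy the following.*

*(a) Every block has $\varphi(B)\le W^+(B)\le\varphi(B)+5\theta m$.*

*(b) For any $u$ consecutive blocks of one type and any $h\in H$,*
$$\sum W^+(B)\le\sum W(B,h)+\zeta um+\theta m/2.$$

*Proof.* The frame has at most $m^2$ possible blocks and at most $m^2$ possible learners.

The class $H$ realizes at most $(m+1)^{D_R}$ patterns on a block. By Hoeffding's inequality,
$$|\widehat{\mathrm{opt}}(B)-\mathrm{opt}(B)|\le\theta m\tag{5}$$
fails with probability at most $2(m+1)^{D_R}\exp(-2k\theta^2/L^2)$. By (4), this is at most $m^{-10}$ when $C_1$ is large.

Apply Lemma 3 to every learner with $\delta=m^{-10}$. With probability at least $1-2m^{-8}$, all these bounds and all instances of (5) hold. Assume that they do.

By Lemma 2 and (4), $\ln(4n^2M/\delta)=O(m/R)$. So for large $C_2$ the logarithmic terms of $K$ learners, converted to work, total at most $\theta m/4$. Within an epoch, some expert agrees with $h$. Any $u$ consecutive blocks meet at most $u/R+2$ epochs. Therefore
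$$\sum W(B)\le\sum W(B,h)+\zeta um+\theta m/2.\tag{6}$$
For $u=1$, (5) and (6) give $W(B)\le\mathrm{opt}(B)+\theta m\le\varphi(B)+4\theta m+1$. This proves (a).

For (b), suppose that $c$ of the blocks have positive padding. By (5), each of them satisfies
$$W^+(B)=\varphi(B)\le W(B,h)-\theta m.$$
The other blocks form at most $c+1$ runs. Apply (6) to each run. The additive terms total at most $(c+1)\theta m/2-c\theta m\le\theta m/2$. ∎

Let $Z^\rho$ be the vector of padded work remaining in the lists at Step 3 of round $\rho$. In one round, at most $A$ blocks per type are probed, and at most $K+1$ blocks per type have their last job started. So, unless its list runs out, each VM of the chosen configuration works on that list in all but at most
$$\omega=L+JAk+(L+1)+(K+1)=O(m/R)$$
slots of the round. We take $R_0$ large enough that $\omega\le m/2$.

**Lemma 5.** *Assume Lemma 4(a). For every round $\rho$ and every $v\in V$, at least one of the following holds.*

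*(i) $v\cdot Z^\rho\le(1-\gamma/2)\|Z^\rho\|+J(L+2)m$.*

*(ii) The vector $P$ of work performed in Step 4 satisfies $v\cdot P\ge m-\omega$.*

*Proof.* Write $Z=Z^\rho$. At most one block per type is partly processed, and each unstarted block has padded work at least $m$. Hence
$$0\le Z_j-\hat Z_j\le5\theta Z_j+(L+1)m.$$
It follows that $\|\hat Z\|\le\|Z\|$ and
$$v\cdot Z\le v\cdot\hat Z+(\gamma/2)\|Z\|+J(L+1)m.\tag{7}$$
If $\|\hat Z\|<Jm$, then (7) gives (i).

Otherwise, since a basic solution has at most $J$ positive entries, the chosen $N$ has $\tau_N\ge\|\hat Z\|/J\ge m$. If $v\cdot N<1$, then
$$v\cdot\hat Z\le\|\hat Z\|-J\gamma\tau_N\le(1-\gamma)\|Z\|,$$
and (7) again gives (i). If $v\cdot N=1$, then $Z\ge\hat Z\ge mN$ ensures $P\ge(m-\omega)N$, which gives (ii). ∎

**Lemma 6.** *There is a constant $C_0\ge R_0$ with the following property. Suppose that $R(m)\ge C_0/\varepsilon$ and $m\ge b(1+9\ln m)$. Then, given any earlier history, a frame of level $m$ is aborted with probability at most $m^{-4}$.*

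*Proof.* Choose $C_0$ so that $JA\zeta+\omega/m\le\varepsilon$. There are at most $m^4$ intervals made of whole rounds of the planned frame. By (2), with probability at least $1-m^{-5}$ they all satisfy
$$\mathrm{Load}(I)\le(1-\varepsilon)|I|+m.$$
Assume this and the conclusions of Lemma 4. The total failure probability is at most $m^{-4}$. We show that no abort occurs.

Let $Y=v\cdot Z^\rho$ be the maximum over $v\in V$ and the rounds $\rho$ of the frame. We may assume $Y>0$. As $Z^1=0$, there is a last round $\sigma<\rho$ in which (i) holds for this $v$.

Let $I$ consist of rounds $\sigma,\dots,\rho-1$, and let $U$ be the padded work sealed during $I$. For each type, these blocks contain at most $A|I|$ jobs, and fewer than $m$ of them arrived before $I$. Apply Lemma 4(b) with a rule that is optimal for $B_j(I)$:
$$U_j\le\mathrm{opt}(B_j(I))+A\zeta|I|+(L+2)m.$$
Alternative (ii) holds in all rounds strictly between $\sigma$ and $\rho$. Therefore
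$$\begin{aligned}
Y&\le v\cdot Z^\sigma+v\cdot U-(1-\omega/m)|I|+m\\
&\le(1-\gamma/2)Y+(JA\zeta+\omega/m-\varepsilon)|I|+2J(L+2)m+2m\\
&\le(1-\gamma/2)Y+3J(L+2)m.
\end{aligned}$$
Thus $Y\le6J(L+2)m/\gamma$.

At the end of a round, the lists hold at most $KY$ jobs. At most $Jm+Am$ further new jobs await probing. The total is at most $\Gamma m$, so the frame is not aborted. ∎

*Proof of Theorem 1.* By induction, a frame of level $m$ starts with at most $2\Gamma m$ jobs and never holds more than $4\Gamma m$. Indeed, it never holds more than $(\Gamma+A)m\le2\Gamma m$ new jobs. If it is aborted, it leaves at most $2\Gamma(2m)$ jobs. Otherwise it finishes all its old jobs and leaves at most $2\Gamma(m/2)$.

Put $r=\lceil C_0\rceil\lceil1/\varepsilon\rceil$. Lemma 1 gives $r(D_r+1)=O(\Phi)$. So there is a level $m^*\ge m_0$ with $m^*=O(\Phi\log\Phi)$ such that Lemma 6 applies to all levels $m\ge m^*$.

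Suppose that the level at time $t$ exceeds $m^*$, and let $m$ be the level of the last aborted frame before the current one. The frames after it have levels $2m,m,m/2,\dots$ Hence $m\ge m^*$ and $Q(t)\le8\Gamma m$. Summing the frame lengths shows that the aborted frame began within the last $13\Gamma m^2$ slots. A union bound over its level and starting slot gives
$$\mathbb E\,Q(t)\le4\Gamma m^*+\sum_{m=m^*,2m^*,\dots}8\Gamma m\cdot13\Gamma m^2\cdot m^{-4}=O(m^*).\qquad∎$$

## 5 Determining the Optimal Backlog

An algorithm *decides upon arrival* if, when a job arrives, it commits irrevocably to scanning it or to not scanning it. RobustMaxWork is such an algorithm.

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that the following holds for every $H$, every $\varepsilon\le\varepsilon_0$ and every $b\ge1/\varepsilon$. Oblivious, strictly $(\varepsilon,b)$-bounded adversaries can force*

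*(a) every algorithm to have backlog $\Omega(b+D_{\lceil1/\varepsilon\rceil}/\varepsilon)$, and to be unstable if $\mathrm{VC}=\infty$;*

*(b) every algorithm that decides upon arrival to have backlog $\Omega(\mathrm{Ldim}/\varepsilon)$, and to be unstable if $\mathrm{Ldim}=\infty$.*

*The algorithms may be randomized and preemptive, and may know $\varepsilon$ and $b$.*

The auxiliary letters in this section are unrelated to those of Sections 3 and 4.

### 5.1 The attack

We use only type-1 jobs. Put $\ell=L_1\ge2$ and $\mu=\max_{N\in\mathcal S}N_1$, so that work $y$ has norm $y/\mu$.

A *segment* consists of $n$ jobs with a common tag, and a *group* consists of $q$ consecutive segments. First consider independent flags that equal 1 with probability $1/\ell$. Each gain then has mean 0 and variance $\ell-1$. Call a group *good* if

- every prefix sum of its gains has absolute value at most $\beta\sqrt n$, and
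- at least one of its segments has total gain at least $\sqrt n$.

Let $p$ be the probability that a group is not good. For large $n$, Kolmogorov's inequality and the central limit theorem give $p\le q\ell/\beta^2+0.9^q$. Fix the constants $q$, and then $\beta$, so that
$$6\sqrt{\ell p}\le\frac1{24q}.\tag{8}$$

Let $\delta=1/(3\ell q\sqrt n)$ and $n=\lfloor c/\varepsilon^2\rfloor$. Choose the constant $c$ so small that $\delta\ge\varepsilon$ and $(4\beta+2+\ell)\sqrt n\le1/\varepsilon$. If $\varepsilon_0$ is small, then $n$ is large and there is an integer $s$ with
$$1+\delta\le\frac{\ell n}{\mu s}\le1+2\delta.$$

Fix a strategy in the dimension game that names at least $M$ tags within $r$ rounds. The *attack of size $M$* is defined as follows.

1. Draw the flags of the groups independently, each group conditioned on being good. Only the first $M$ segments will be injected.
2. Let $\sigma_i=1$ if segment $i$ has positive total gain, and $\sigma_i=0$ otherwise.
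3. Give segment $i$ the $i$-th tag named by the strategy, and answer that tag with $\sigma_i$.
4. Inject job number $w$ in slot $\lceil ws/n\rceil$.

Segment $i$ occupies slots $(i-1)s+1,\dots,is$, and at most $K$ jobs arrive per slot. The segments whose tags are named in one round of the game form a *phase*. There are at most $r$ phases.

**Lemma 7.** *The attack is strictly $(\varepsilon,1/\varepsilon)$-bounded, and a single rule witnesses this for all intervals.*

*Proof.* Some $h\in H$ agrees with all the answers $\sigma_i$. Under $h$, a whole segment gains at least 0, a whole group gains at least $\sqrt n$, and a contiguous part of a segment gains at least $-2\beta\sqrt n$.

Any $u$ consecutive jobs contain at least $u/(qn)-2$ whole groups and at most two partial segments. Their work under $h$ is therefore at most
$$\ell u(1-3\delta)+(4\beta+2)\sqrt n.$$
An interval $I$ contains $u\le|I|n/s+1$ jobs. Since $(1+2\delta)(1-3\delta)\le1-\delta$,
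$$\mathrm{Load}(I)\le(1-\delta)|I|+(4\beta+2+\ell)\sqrt n.\qquad∎$$

### 5.2 The value of waiting

Later tags may reveal $\sigma_i$, so an algorithm can profit from holding jobs back. Call a job *late* if it is still present and has never been scanned when its phase ends. Let $Y_i$ be the number of late jobs of segment $i$. Let $G_i$ be the total gain of the distinct jobs of segment $i$ scanned by time $Ms$.

**Lemma 8.** *For every algorithm, $\mathbb EG_i\le6\sqrt{\ell np}+4\sqrt{\ell\,\mathbb EY_i}$.*

*Proof.* Let $\tilde{\mathbb E}$ refer to the same construction, but without conditioning the group that contains segment $i$. Let $F$ be the event that this group is good, so that $\mathbb E=\tilde{\mathbb E}[\,\cdot\mid F]$.

Fix the algorithm's coins and all flags outside segment $i$. For $y\in\{0,1\}$, consider the run in which tags are generated as if $\sigma_i=y$. In this run the flags of segment $i$ are independent, and they affect the algorithm only through scans. Their gains, in order of first scan, are thus martingale differences of variance $\ell-1$.

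The two runs agree until the phase of segment $i$ ends. Let $G'$ be the gain collected from the segment up to then, and let $G^y$ be the gain collected afterwards in run $y$. Only late jobs contribute to $G^y$. By optional stopping,
$$\tilde{\mathbb E}G'=0,\qquad\tilde{\mathbb E}(G')^2\le\ell n,\qquad\tilde{\mathbb E}(G^y)^2\le\ell\,\tilde{\mathbb E}Y_i.$$
In the true run, $G_i=G'+G^{\sigma_i}\le G'+|G^0|+|G^1|$. By Cauchy–Schwarz,
$$\tilde{\mathbb E}[G'\mathbf 1_F]=-\tilde{\mathbb E}[G'\mathbf 1_{F^c}]\le\sqrt{\ell np}.$$
Since $p\le1/2$, we obtain
$$\mathbb EG_i\le2\sqrt{\ell np}+4\sqrt{\ell\,\tilde{\mathbb E}Y_i}.$$
Finally, $\tilde{\mathbb E}Y_i\le\mathbb EY_i+np$. ∎

*Proof of Theorem 2.* Run the attack of size $M$, and put $\bar Q=\max_{t\le Ms}\mathbb E\,Q(t)$. The cloud performs at most $\mu Ms$ units of work by time $Ms$. Counting the work of the departed jobs gives
$$\mu Ms\ge\ell Mn-\sum_iG_i-(\ell+1)Q(Ms).$$
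As $\ell n-\mu s\ge\ell n\delta/2=\sqrt n/(6q)$, it follows that
$$(\ell+1)\bar Q\ge\frac{M\sqrt n}{6q}-\sum_i\mathbb EG_i.\tag{9}$$

*The bound in (a).* Take $r=\lceil1/\varepsilon\rceil$ and any integer $1\le M\le D_r$. Fix a constant $\theta>0$ with $4\sqrt{2\ell\theta}\le1/(24q)$. If $\bar Q>\theta^2Mn/r$, then $\bar Q=\Omega(M/\varepsilon)$. So assume otherwise.

Let $u_i$ be the number of segments from $i$ to the end of its phase, inclusive. A late job of segment $i$ is present at the ends of these $u_i$ segments. Hence
$$\sum_i\mathbb E[u_iY_i]\le\sum_i\mathbb E\,Q(is)\le M\bar Q.$$
There are at most $r$ phases, so at most $\theta M$ segments have $u_i\le\theta M/r$. Bounding $Y_i$ by $n$ for those segments gives
$$\sum_i\mathbb EY_i\le\theta Mn+\frac r{\theta M}\,M\bar Q\le2\theta Mn.$$
By Lemma 8, Cauchy–Schwarz and (8),
$$\sum_i\mathbb EG_i\le M\sqrt n\,\big(6\sqrt{\ell p}+4\sqrt{2\ell\theta}\big)\le\frac{M\sqrt n}{12q}.$$
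Now (9) gives $\bar Q=\Omega(M\sqrt n)=\Omega(M/\varepsilon)$.

For the term $b$, inject $2K$ jobs with flag 0 in each of $t=\lfloor b/(2K(\ell+1))\rfloor$ slots. Their load is at most $b$, and at least $Kt=\Omega(b)$ of them remain at time $t$.

*The bound in (b).* Take any integer $1\le M\le\mathrm{Ldim}$, with one tag per phase. Redefine $G_i$ as the total gain of the jobs of segment $i$ selected for scanning. Inequality (9) still holds.

Under $\tilde{\mathbb E}$, each job is selected before anything depending on its flag is visible. So $\tilde{\mathbb E}G_i=0$ and $\tilde{\mathbb E}G_i^2\le\ell n$. As in Lemma 8, $\mathbb EG_i\le2\sqrt{\ell np}$. Then (8) and (9) give $\bar Q=\Omega(M/\varepsilon)$.

*Instability.* If the relevant dimension is infinite, run independent attacks of sizes $M=1,2,\dots$ Between two consecutive attacks, pause for $2(\ell+1)$ slots per job in those two attacks. An interval $I$ that meets more than one attack then has load at most $|I|/2$. All other intervals are covered by Lemma 7.

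The bounds above apply to each attack. The earlier history can be treated as part of the algorithm's coins, and leftover jobs only consume capacity. Hence $\limsup_t\mathbb E\,Q(t)=\infty$. ∎

### 5.3 The trichotomy

The *optimal backlog* is the infimum over algorithms of the worst backlog over $(\varepsilon,b)$-bounded adversaries. Theorems 1 and 2 and Lemma 1 give the following.

**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$ and $b\ge1/\varepsilon$. The optimal backlog lies between $\Omega(\Phi)$ and $O(\Phi\log\Phi)$. For fixed $H$ and $b=1/\varepsilon$, with constants now depending on $H$, it is*

- *$\widetilde\Theta(1/\varepsilon)$ if $\mathrm{Ldim}<\infty$;*
- *$\widetilde\Theta(1/\varepsilon^2)$ if $\mathrm{VC}<\infty$ and $\mathrm{Ldim}=\infty$;*
- *infinite if $\mathrm{VC}=\infty$.*

The table gives examples at $b=1/\varepsilon$.

| Scanning rules | $D_r$ | Optimal backlog |
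|---|---|---|
| By type and length only, as in [1] | $1$ | $\widetilde\Theta(1/\varepsilon)$ |
| Blacklists of at most $d$ out of infinitely many addresses | $d$ | $\widetilde\Theta(d/\varepsilon)$ |
| Thresholds on $2^d-1$ score values | $\min(r,d)$ | $\widetilde\Theta(\min(d/\varepsilon,1/\varepsilon^2))$ |
| Thresholds on a rational score | $r$ | $\widetilde\Theta(1/\varepsilon^2)$ |
| Such a threshold, with any rule on $d$ further tags | $r+d$ | $\widetilde\Theta(1/\varepsilon^2+d/\varepsilon)$ |
| Halfspaces in $\mathbb Q^d$ | $\Theta(dr)$ | $\widetilde\Theta(d/\varepsilon^2)$ |

The first four rows follow from Lemma 1. In the fifth, one score can be named per round, and each further tag can be named once. In the sixth, the rules $w\cdot x\ge1$ act as $d$ independent thresholds on the positive axes, so $dr\le D_r\le(d+1)r$.

The last two classes have the same VC dimension and the same Littlestone dimension. Thus the two classical dimensions do not determine the quantitative answer.

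## 6 Decentralization

Suppose that the cloud consists of $\nu\ge2$ identical servers, so that $\mathcal S$ is the $\nu$-fold sum of the configuration set of one server. Under *uniformly random (UR) routing*, one of the policies simulated in [1], each arriving job goes to an independently and uniformly chosen server and stays there. The adversary sees past routing decisions.

**Theorem 3.** *(a) Let $\mathrm{Ldim}=d<\infty$, $b\ge1/\varepsilon$ and $\Psi=b+d/\varepsilon$. UR routing with DeferScan on each server has backlog $O(\Psi\log^2\Psi)$ against every $(\varepsilon,b)$-bounded adversary.*

*(b) Let $\mathrm{Ldim}=\infty$. For some constants $\varepsilon,b>0$, there is an $(\varepsilon,b)$-bounded adversary against which every algorithm with UR routing is unstable.*

*Proof.* (a) Fix a server and an interval $I$, and condition on the earlier history. Apply Lemma 2 with blocks of size 1 and $R=A|I|$. For each type, at most $(2A|I|+2)^d$ experts cover $H$ on the arrivals in $I$.

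For a fixed expert, the work sent to our server minus $1/\nu$ of the total work is a martingale. It has at most $A|I|$ increments, each bounded by $L+1$. By Azuma's inequality and a union bound, all these differences are at most $\varepsilon|I|/(4J)+y$, except with probability
$$J(2A|I|+2)^d\exp(-\Omega(\varepsilon y)).$$
The norm (1) for one server is $\nu$ times that of the cloud. So outside this event, the server's own load is at most
$$\mathrm{Load}(I)+\varepsilon|I|/4+Jy.$$

Take $y=C\big(d\ln(2A|I|+2)+1+\xi\big)/\varepsilon$, with $C$ so large that the failure probability is at most $\exp(-\xi)/2$. Use $\ln z\le z/z_0+\ln z_0$, where $z_0$ is a large constant multiple of $(d+1)/\varepsilon^2$. This gives
$$Jy\le\varepsilon|I|/4+O(\Psi\log\Psi)(1+\xi).$$
Together with (2), applied at $\xi+1$, this shows that the server's input is $(\varepsilon/2,O(\Psi\log\Psi))$-bounded. Apply Theorem 1, using $D_r\le d$.

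(b) Let $\ell$ and $\mu$ be as in Section 5. Put $\pi=(2K\ell)^{-1}(2\ell)^{-2K}$ and $\delta=\pi/(2\mu)$.

For $M$ slots, follow a strategy that names one tag per slot. In each slot, with probability $\mu(1+\delta)/(2K\ell)$, inject $2K$ type-1 jobs with the current tag. Their flags are independent and equal 1 with probability $1/\ell$. Answer the tag with 1 exactly when jobs arrived, all had flag 1, and none went to server 1. This happens with probability at least $\pi$.

Under a rule that agrees with all the answers, the work per slot is i.i.d., with mean at most $\mu(1+\delta)-\pi=\mu(1-\delta)$. By (3), the adversary is $(\delta/2,O(1))$-bounded.

The flags of the jobs sent to server 1 never influence a tag. So the expected gain from scanning these jobs is zero. Their expected total length is $M\mu(1+\delta)/\nu$, while the server can perform only $M\mu/\nu$ work. Hence
$$\mathbb E\,Q(M)\ge\frac{M\mu\delta}{\nu(\ell+1)}.$$
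Concatenate these attacks for $M=1,2,\dots$ as in Theorem 2, sizing the pauses by the largest possible numbers of jobs. ∎

## 7 Conclusions and Open Problems

For a fixed cloud with bounded arrivals per slot, stability against all bounded adversaries is possible exactly when the scanning rules have finite VC dimension. For small $\varepsilon$ and $b\ge1/\varepsilon$, the dimension $D_{\lceil1/\varepsilon\rceil}$ determines the optimal backlog up to a logarithm.

### 7.1 Sharper bounds

We do not know whether the factor $\log\Phi$ is necessary. Our constants may also be large, since they depend on the geometry of $\mathcal S$ through $\gamma$. It would be useful to make them polynomial in $J$, $K$, $L$ and $A$.

### 7.2 Efficient implementation

DeferScan maintains a weight for each expert of Lemma 2, and there can be exponentially many in $D_R$. It is open whether the same backlog can be reached in polynomial time, given oracles that optimize over $H$ and over $\mathcal S$.

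### 7.3 Other architectures

Our analysis uses the assumption of [1] that a scan runs on the same type of VM as the job. With dedicated scanners, the best rule also depends on which resource is scarce. We leave this case open, together with routing policies that use queue lengths.
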